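# Finding All Identifiable Latent Confounders by Rerunning a DAG Learner with Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based algorithms learn a Bayesian network by searching for the directed acyclic graph (DAG) that best fits the data. Latent confounders can force spurious arcs into this DAG. Combined with independence tests, the resulting triangles are known to reveal some of the confounders. This paper asks whether learnt DAGs alone can reveal all those that conditional independences identify. For discrete variables and large samples they can, provided the learner is rerun after pure noise has been appended to some variables. The confounded pairs are exactly those whose arc never disappears but gets reversed. With $n$ observed variables, at most $n(n-1)/2$ reruns determine the whole partial ancestral graph, and this number is asymptotically optimal. A single rerun decides whether there is any confounded pair. Without noise, this takes exponentially many runs or tests.

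## 1 Introduction

A causal Bayesian network describes the causal relations among random variables by a DAG. Score-based algorithms learn this DAG by maximizing a penalized likelihood such as BIC, and exact solvers exist for this task [2]. When some variables have an unobserved common cause, called a latent confounder, there may be no DAG over the observed variables with the right conditional independences. The learner then returns a DAG with spurious arcs. What the independences really say about the causal structure is summarized by a partial ancestral graph (PAG). To obtain it, current methods either use independence tests or leave the space of DAGs.

Gonzales and Valizadeh [10] observed that the spurious arcs are informative. They proved that confounders create triangles in the BIC-optimal DAG, and they recover some confounders by running independence tests on these triangles. This raises a question: *can all the identifiable confounders be read from the graphs returned by a DAG learner, with no test at all?*

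We show that they can. The number of parameters of a discrete network depends on the domain sizes of its variables. Appending independent noise to a variable, which we call *padding*, enlarges its domain and changes no conditional independence. If some DAG has exactly the right independences, padding has asymptotically no effect on the equivalence class learnt. Otherwise it has an effect, which can be controlled:

- Padding both ends of a spurious arc enough removes it.
- The bidirected edges of the PAG are exactly the arcs that survive these reruns and are compelled in both directions.
- One suitable rerun decides whether the PAG has any bidirected edge.

These results allow any number and arrangement of latent variables. We also prove that the number of reruns is asymptotically optimal, and that no polynomial number of unpadded runs and independence tests can replace padding.

Section 2 gives the definitions and discusses earlier work. Section 3 presents the algorithm and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Appendix A.

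## 2 Ancestral Graphs and Score-Based Learning

Bold letters denote sets. The variables are split into a set $\mathbf X_O$ of $n$ observed variables and a set $\mathbf X_H$ of latent ones. Each observed $X$ has a finite domain $\Omega_X$ with $|\Omega_X|\ge2$, and $|\Omega_{\mathbf Z}|=\prod_{X\in\mathbf Z}|\Omega_X|$. In a graph $\mathcal G$, the parents of $X$ are $\mathbf{Pa}_{\mathcal G}(X)$ and its *family* is $\mathbf{Fa}_{\mathcal G}(X)=\mathbf{Pa}_{\mathcal G}(X)\cup\{X\}$.

A DAG is an *I-map* of a distribution if each of its $d$-separations is a conditional independence, and a *P-map* if the converse also holds. As in [10], we assume that the distribution over $\mathbf X_O\cup\mathbf X_H$ has a P-map $\mathcal G^*$. The dataset $\mathcal D$ is an i.i.d. sample from its marginal $P$ over $\mathbf X_O$. Graphs with the same separations are *equivalent*. An arc of a DAG is *compelled* if it belongs to all equivalent DAGs, that is, if it is directed in the CPDAG.

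**Definition 1.** Two observed variables are *separable* if some set of other observed variables $d$-separates them in $\mathcal G^*$. The *maximal ancestral graph* (MAG) $\mathcal M$ of $\mathcal G^*$ has node set $\mathbf X_O$ and one edge for each non-separable pair. This edge is $X\to Y$ if $X$ is an ancestor of $Y$ in $\mathcal G^*$, and $X\leftrightarrow Y$ if neither is an ancestor of the other.

Separation in a graph with bidirected edges means $d$-separation after each $X\leftrightarrow Y$ is replaced by $X\leftarrow L\to Y$ with a new node $L$. The graphs $\mathcal M$ and $\mathcal G^*$ have the same separations over $\mathbf X_O$ [19]. The PAG displays the skeleton of $\mathcal M$ and the edge marks shared by all equivalent MAGs.

**Definition 2.** A pair $\{X,Y\}$ is *confounded* if $X\leftrightarrow Y$ belongs to every MAG equivalent to $\mathcal M$. An arc of a DAG over $\mathbf X_O$ is *spurious* if its ends are separable.

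Confounded pairs are thus the bidirected edges of the PAG. They are the dependences that, judging from the conditional independences, only latent variables can explain. This is the sense in which we use the word "identifiable".

The BIC score of a DAG $\mathcal G$ over $\mathbf X_O$ is its maximized log-likelihood minus $\frac12\log(|\mathcal D|)\dim(\mathcal G)$, where
$$\dim(\mathcal G)=\sum_X(|\Omega_X|-1)\,|\Omega_{\mathbf{Pa}_{\mathcal G}(X)}|.$$

**Definition 3.** A DAG is *optimal* if it has the smallest dimension among the I-maps of $P$.

The log-likelihoods of the I-maps differ by $O_P(1)$, and they exceed those of the other DAGs by an amount linear in $|\mathcal D|$. So, with probability tending to 1 as $|\mathcal D|\to\infty$, every DAG maximizing BIC is optimal (see [5]).

The PAG can be learnt from independence tests by FCI [20, 22]. GFCI [16] and the more recent BOSS-FCI and FCIT [17] start from a learnt DAG and correct it by testing candidate separating sets. The LV-Dumb heuristic of [17] uses the learnt DAG alone, but it never outputs a bidirected edge. Other methods search directly over MAGs or partial orders [3, 6, 12]. Lower bounds on the number of independence tests are given in [1, 8], for algorithms that have no access to a DAG learner.

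Less is known about what the learnt DAG itself says. Mani et al. [14] proved that a best-scoring Y structure keeps its causal meaning under confounding. Ghosh et al. [9] study the effect of one confounder on the posterior over Gaussian DAGs. Closest to our starting point, Chickering and Meek [5] give a model with one latent variable in which the domain sizes decide between two I-maps. To our knowledge, this dependence on domain sizes has not been used to identify confounders.

## 3 A Complete Algorithm Based on Learnt DAGs

The idea can be seen on the model $C\to A\leftrightarrow B\leftarrow D$, which appears in both [5] and [10]. By Lemma 1 of the appendix, an optimal DAG is equivalent to one of the two DAGs of Table 1. If $a,b,c,d$ are the domain sizes of $A,B,C,D$, then
$$\dim(\mathcal G_1)-\dim(\mathcal G_2)=(b-1)(c-1)\,d-(a-1)(d-1)\,c. \tag{1}$$

| DAG | Arcs | Spurious arc | Dimension for sizes $(3,2,2,2)$ | Dimension for sizes $(3,4,4,2)$ |
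|---|---|---|---|---|
| $\mathcal G_1$ | $C\to A,\ D\to B,\ A\to B,\ C\to B$ | $C\to B$ | **18** | 84 |
| $\mathcal G_2$ | $C\to A,\ D\to B,\ B\to A,\ D\to A$ | $D\to A$ | 20 | **74** |

*Table 1. The two competing DAGs, before and after a coin toss is appended to each of $B$ and $C$.*

With the original sizes, the learner returns $\mathcal G_1$ and its triangle $(A,B,C)$. After a coin toss is appended to $B$ and another to $C$, it returns $\mathcal G_2$. The spurious arc $C\to B$ has gone, and the compelled arc $A\to B$ has become the compelled arc $B\to A$. We now show that both effects are general.

**Definition 4.** *Padding $X$ by $q$* replaces $X$ with the pair $(X,\xi_X)$, where $\xi_X$ is uniform on $\{1,\dots,q\}$ and independent of everything else.

Padding multiplies $|\Omega_X|$ by $q$ and leaves the set of I-maps unchanged. The noise need not actually be drawn. Using $q|\Omega_X|$ in the BIC penalty while keeping the original log-likelihood selects, asymptotically, the same optimal DAGs.

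Let $\mathcal G_0$ be an optimal DAG without padding. Denote the total size and the largest size of its probability tables by
$$t_{\rm sum}=\sum_X|\Omega_{\mathbf{Fa}_{\mathcal G_0}(X)}|,\qquad t_{\max}=\max_X|\Omega_{\mathbf{Fa}_{\mathcal G_0}(X)}|.$$

**Proposition 1.** *Let $\mathcal G$ be optimal after $X$ and $Y$ are both padded by $q\ge t_{\rm sum}$. Then $X$ and $Y$ are adjacent in $\mathcal G$ if and only if they are adjacent in $\mathcal M$.*

This is not merely because the arc becomes expensive. Removing it can force $X$ and $Y$ to be common parents of other nodes, whose tables also grow like $q^2$. The proof shows that these tables can always be made to cost less than what is saved.

Every spurious arc of $\mathcal G_0$ lies in a triangle, so only the arcs of triangles need a rerun. This leads to the following algorithm.

> **Algorithm 1.** Learning the PAG from padded reruns.
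>
> 1. Learn $\mathcal G_0$ without padding, and let $\mathbf L=\{\mathcal G_0\}$.
> 2. For each arc lying in a triangle of $\mathcal G_0$, learn a DAG with the two ends of this arc padded by $t_{\rm sum}$, and add it to $\mathbf L$.
> 3. Take as skeleton the pairs that are adjacent in every DAG of $\mathbf L$.
> 4. Report a pair $\{X,Y\}$ of the skeleton as confounded if $X\to Y$ is compelled in one DAG of $\mathbf L$ and $Y\to X$ is compelled in another.
> 5. For each pair outside the skeleton, read a separating set from a DAG of $\mathbf L$ in which it is non-adjacent. Apply the orientation rules of FCI [22] with these sets.

**Proposition 2.** *Assume that every run returns an optimal DAG. Then Line 3 yields the skeleton of $\mathcal M$, Line 4 reports exactly the confounded pairs, and Line 5 yields the PAG of $\mathcal M$.*

Only finitely many paddings can occur in Algorithm 1. Hence, with an exact BIC learner, its output is correct with probability tending to 1. The confounded pairs are found on Line 4, before any orientation rule is used. The algorithm performs no test, imposes no structural constraint on the learner, and never reads a score.

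One may only want to know whether $\mathcal G_0$ has been distorted by confounders. This requires far fewer runs. Say that $X$ is *dominant* in a run if, with the padded domains of that run,
$$|\Omega_X|>|\Omega_{\mathbf{Pa}_{\mathcal G_0}(X)}|.$$

**Proposition 3.** *Consider any collection of reruns, each returning an optimal DAG, such that every variable is dominant in at least one of them. The following statements are equivalent:*

*(i) there is no confounded pair;*

*(ii) $\mathcal G_0$ is a P-map of $P$;*

*(iii) every rerun returns a DAG equivalent to $\mathcal G_0$.*

One rerun suffices: go through a topological order of $\mathcal G_0$ and pad each variable until it is dominant. These factors can be very large, but a few more reruns avoid this. Let $k$ be the largest number of parents in $\mathcal G_0$. Greedily color the nodes with $k+1$ colors so that each differs from its parents, and pad one color class by $t_{\max}$ in each rerun. For networks with at most four parents per node, five reruns are thus enough, whatever $n$ is.

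Finally, the reruns can be confined to a small search space.

**Proposition 4.** *For any padding, every family of every optimal DAG is contained in a family of $\mathcal G_0$. Hence the reruns, of which Algorithm 1 makes at most $\binom n2$, can be restricted to at most $n(k+1)2^k$ candidate pairs (node, parent set).*

In particular, when padding is done through the penalty, all the local scores needed can be computed from the count tables of $\mathcal G_0$. The dataset does not have to be read again.

## 4 Lower Bounds

We now ask whether padding, and that many reruns, are needed. We consider deterministic adaptive algorithms that may make two kinds of queries:

- A *learner query* chooses a set $\mathbf W\subseteq\mathbf X_O$ and a padding. It receives an arbitrary optimal DAG for the padded marginal over $\mathbf W$.
- A *test query* chooses disjoint sets $\mathbf U,\mathbf V,\mathbf Z$. It is told whether $\mathbf U$ and $\mathbf V$ are independent given $\mathbf Z$.

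Both bounds below hold already for binary variables.

**Proposition 5.** *Let $n\ge4$. Without padding, deciding whether there is a confounded pair takes at least $(2^{n-2}-2)/(n-1)$ queries in the worst case.*

With padding, Proposition 3 solves the same problem with two queries. Proposition 5 also shows that no algorithm that learns one optimal DAG and then performs polynomially many yes-or-no independence tests can be complete.

**Proposition 6.** *Let $m=n-\lceil23\ln n\rceil\ge3$. Even with arbitrary padding, finding the confounded pairs takes at least $\binom m2=(1-o(1))\binom n2$ queries in the worst case.*

So the number of runs of Algorithm 1 is optimal, including its leading constant.

The padding factor of Proposition 1 also has the right order. In the example of Section 3, take $a\ge4$ and $b=c=d=2$. Then $\mathcal G_1$ is optimal and $t_{\rm sum}=10a+4$. After $B$ and $C$ are padded by $q$, Eq. (1) equals $2(2q-1)^2-2q(a-1)$. This is negative for $1\le q\le a/4$, so the spurious arc survives paddings of order $t_{\rm sum}$.

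## 5 Conclusion and Perspectives

For discrete variables, a learner that ignores latent confounders can nevertheless deliver the whole PAG. Under padding, the true adjacencies are the arcs that never disappear, and the confounded pairs are those among them that are compelled in both directions. Detecting confounding takes one rerun. Locating it takes $(1+o(1))\binom n2$ runs in the worst case.

These guarantees are asymptotic, and we report no experiments. They count calls to an exact learner, each of which may be costly. Padding also increases the BIC penalty, so the reruns may need much more data than the first run. A natural next step is a finite-sample analysis, in which the padding is increased gradually and stopped when the graph changes. It also remains to extend the results to selection bias.

# Supplementary Material

## A Proofs

### A.1 Known facts

Consider a graph with directed and bidirected edges and no directed cycle. Let $\mathbf{An}(\mathbf W)$ consist of $\mathbf W$ and its ancestors, and call $\mathbf W$ *ancestral* if $\mathbf{An}(\mathbf W)=\mathbf W$. A *district* of an ancestral set $\mathbf W$ is a connected component of the graph formed on $\mathbf W$ by the bidirected edges. Two nodes are *linked in* $\mathbf W$ if both lie in $\Delta\cup\mathbf{Pa}(\Delta)$ for some district $\Delta$ of $\mathbf W$. Linked nodes remain linked in every larger ancestral set. Unless stated otherwise, these notions refer to $\mathcal M$.

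**(F1)** $\mathbf Z$ separates $\mathbf U$ from $\mathbf V$ if and only if it does so in the undirected graph of the pairs linked in $\mathbf{An}(\mathbf U\cup\mathbf V\cup\mathbf Z)$ [18]. In particular:

- if $\mathbf Z$ separates $X$ and $Y$, they are not linked in $\mathbf{An}(\{X,Y\}\cup\mathbf Z)$, nor in any smaller ancestral set;
- if $X,Y\in\mathbf W$ are not linked in the ancestral set $\mathbf W$, then $\mathbf W\setminus\{X,Y\}$ separates them.

**(F2)** Given a topological order of a DAG, two non-adjacent nodes are separated by the other predecessors of the later one. This is a special case of (F1).

**(F3)** If two MAGs have the same skeleton, and every separation of the first holds in the second, then they are equivalent.

Indeed, by the criterion of Spirtes and Richardson [23, Proposition 1], it suffices that they agree on the colliders of unshielded triples and of common discriminating paths. In both cases, a collider lies in no set separating the two endpoints, and a non-collider lies in all such sets. The two MAGs share such a set, so they agree.

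**(F4)** If there is no confounded pair, then $\mathcal M$ is equivalent to a DAG [23, Proposition 2].

**(F5)** For a DAG $\mathcal G$, let $\mathcal S(\mathcal G)$ be the collection of sets $\mathbf U$ such that $T\in\mathbf U\subseteq\mathbf{Fa}_{\mathcal G}(T)$ for some node $T$. Two DAGs are equivalent if and only if they have the same collection $\mathcal S$ [21].

By acyclicity, the node $T$ in (F5) is unique. We call it the *top* of $\mathbf U$. Give each set the positive weight $w(\mathbf U)=\prod_{X\in\mathbf U}(|\Omega_X|-1)$. Expanding the products gives
$$\sum_{\mathbf U\subseteq\mathbf F}w(\mathbf U)=|\Omega_{\mathbf F}|,\qquad \dim(\mathcal G)=\sum_{\mathbf U\in\mathcal S(\mathcal G)}w(\mathbf U). \tag{2}$$

### A.2 A normal form for optimal DAGs

Let $\sigma$ be a topological order of $\mathcal M$. Let $\mathbf W_\sigma(X)$ be the ancestral set consisting of $X$ and its predecessors, and let $\Delta_\sigma(X)$ be the district of $X$ in this set. Define $\mathcal G_\sigma$ as the DAG whose families are
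$$\mathbf F_\sigma(X)=\Delta_\sigma(X)\cup\mathbf{Pa}(\Delta_\sigma(X)).$$
This is the construction behind the ordered local Markov property of [18].

Since $X$ has no child in $\mathbf W_\sigma(X)$, the nodes linked to it in this set are exactly its parents in $\mathcal G_\sigma$. By (F1), they separate $X$ from its other predecessors. So $P$ factorizes according to $\mathcal G_\sigma$, which is therefore an I-map.

The next lemma moves ancestors forward in an order, in the spirit of the arguments of [4, 13] for DAGs.

**Lemma 1.** *For every I-map $\mathcal G$, there is a topological order $\sigma$ of $\mathcal M$ with $\mathcal S(\mathcal G_\sigma)\subseteq\mathcal S(\mathcal G)$. If $\mathcal G$ is optimal for some padding, it is equivalent to $\mathcal G_\sigma$.*

*Proof.* Let $X_1,\dots,X_n$ be a topological order of $\mathcal G$, and let $\mathbf A_i=\mathbf{An}(\{X_1,\dots,X_i\})$. These sets are nested and ancestral, so $\mathcal M$ has a topological order $\sigma$ of which they are all prefixes.

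Let $\mathbf U\in\mathcal S(\mathcal G_\sigma)$ have top $T$, and let $X_i$ be its element of largest index. As $T\in\mathbf A_i$, we have $\mathbf W_\sigma(T)\subseteq\mathbf A_i$. The nodes of $\mathbf U\subseteq\mathbf F_\sigma(T)$ are therefore pairwise linked in $\mathbf A_i$. Suppose that some $Y\in\mathbf U\setminus\{X_i\}$ is not a parent of $X_i$ in $\mathcal G$. By (F2), the set $\{X_1,\dots,X_{i-1}\}\setminus\{Y\}$ separates $Y$ from $X_i$ in $\mathcal G$, hence in $\mathcal M$. This contradicts (F1). So $\mathbf U\in\mathcal S(\mathcal G)$.

If $\mathcal G$ is optimal, Eq. (2) forces $\mathcal S(\mathcal G_\sigma)=\mathcal S(\mathcal G)$, and (F5) applies. ∎

Lemma 1 applies equally to any MAG equivalent to $\mathcal M$. The following consequence extends Proposition 1 of [10] and is related to the parametrizing sets of [11].

**Lemma 2.** *For every topological order $\tau$ of $\mathcal M$, each family of $\mathcal G_\tau$ is contained in a family of $\mathcal G_0$.*

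*Proof.* Each family of $\mathcal G_\tau$ lies in $\Delta\cup\mathbf{Pa}(\Delta)$ for some district $\Delta$ of $\mathbf X_O$. Let $\sigma$ be given by Lemma 1 for $\mathcal G_0$, and let $T$ be the last node of $\Delta$ in $\sigma$. Then $\Delta\cup\mathbf{Pa}(\Delta)=\mathbf F_\sigma(T)\in\mathcal S(\mathcal G_0)$. ∎

### A.3 Correctness of Algorithm 1

**Proof of Proposition 1.** By (F2), nodes adjacent in $\mathcal M$ are adjacent in every I-map. Conversely, suppose that $X$ and $Y$ are separable but adjacent in $\mathcal G$. By Lemma 1, we may take $\mathcal G=\mathcal G_\sigma$. Write their arc as $C\to B$, and let $\mathbf W=\mathbf W_\sigma(B)$.

Let $\tau$ list first $\mathbf{An}(\{B,C\})$, then the rest of $\mathbf W$, then the other nodes, keeping the order of $\sigma$ within each group. This is a topological order of $\mathcal M$, and $\mathbf W_\tau(B)=\mathbf{An}(\{B,C\})$. By (F1), $B$ and $C$ are not linked in this set. Hence
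$$\{B,C\}\in\mathcal S(\mathcal G_\sigma)\setminus\mathcal S(\mathcal G_\tau).$$

We claim that every $\mathbf U\in\mathcal S(\mathcal G_\tau)$ containing $B$ already belongs to $\mathcal S(\mathcal G_\sigma)$. Let $T$ be its top.

- If $T\notin\mathbf W$, then $T$ has the same predecessors in both orders, hence the same family, and the claim holds.
- If $T\in\mathbf W$, then $\Delta_\tau(T)\subseteq\mathbf W$. Since $B\in\mathbf F_\tau(T)$ and $B$ has no child in $\mathbf W$, we get $B\in\Delta_\tau(T)$. So $\Delta_\tau(T)\subseteq\Delta_\sigma(B)$. Thus $B\in\mathbf U\subseteq\mathbf F_\sigma(B)$, and the claim holds.

The sets of $\mathcal S(\mathcal G_\tau)\setminus\mathcal S(\mathcal G_\sigma)$ therefore avoid $B$. By Lemma 2, each lies in some $\mathbf{Fa}_{\mathcal G_0}(T)\setminus\{B\}$, where only $C$ can be padded. By Eq. (2), their total padded weight is at most $q\,t_{\rm sum}$. The padded weight of $\{B,C\}$ is at least $(2q-1)^2$. Since $q\ge t_{\rm sum}>1$,
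$$\dim(\mathcal G_\tau)-\dim(\mathcal G_\sigma)\le q\,t_{\rm sum}-(2q-1)^2<0.$$
This contradicts the optimality of $\mathcal G$. ∎

The next lemma ties each arrowhead of a confounded pair to a single separable pair. Deriving non-ancestry from separating sets is the approach of [7].

**Lemma 3.** *If $\{X,Y\}$ is confounded, there is a separable pair $\{U,V\}$ such that $X\in\mathbf{An}(\{U,V\})$ and $U,V$ are linked in $\mathbf{An}(\{U,V,Y\})$.*

*Proof.* Let $\mathcal H$ be $\mathcal M$ with the arc $Y\to X$ added and the edge $X\leftrightarrow Y$ kept. It has no directed cycle, because $X$ is not an ancestor of $Y$. Every separation of $\mathcal H$ holds in its subgraph $\mathcal M$. Viewed as a DAG with latent variables, $\mathcal H$ has a MAG. This MAG contains $Y\to X$, so it is not equivalent to $\mathcal M$. By (F3), some pair $\{U,V\}$ is separable in $\mathcal M$ but not in $\mathcal H$. By (F1), this pair is linked, with respect to $\mathcal H$, in $\mathbf W=\mathbf{An}_{\mathcal H}(\{U,V\})$.

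If $X\notin\mathbf{An}(\{U,V\})$, then $\mathbf W=\mathbf{An}(\{U,V\})$ and the two graphs coincide on $\mathbf W$. This contradicts separability in $\mathcal M$. So $X\in\mathbf{An}(\{U,V\})$, and $\mathbf W=\mathbf{An}(\{U,V,Y\})$. In $\mathbf W$, the node $Y$ belongs to the district of $X$, so the added arc changes no set $\Delta\cup\mathbf{Pa}(\Delta)$. Hence $U,V$ are also linked in $\mathbf W$ with respect to $\mathcal M$. ∎

**Proof of Proposition 2.** *Line 3.* By Lemma 1, $\mathcal G_0$ has the skeleton of some $\mathcal G_\sigma$. Let $C\to B$ be a spurious arc of $\mathcal G_\sigma$. Then $C$ belongs to $\Delta_\sigma(B)$ or is a parent of one of its nodes. In either case, $C$ is adjacent in $\mathcal M$ to some $A\in\Delta_\sigma(B)$, and $A\ne B$ because the arc is spurious. So $(A,B,C)$ is a triangle of $\mathcal G_0$, and Line 2 makes a rerun for $\{B,C\}$.

By Proposition 1, every separable pair is thus non-adjacent in some DAG of $\mathbf L$. The other pairs are adjacent in all I-maps. So Line 3 is correct.

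*Line 4 reports only confounded pairs.* Let $X\to Y$ be compelled in some $\mathcal G\in\mathbf L$, and let $\mathcal M'$ be any MAG equivalent to $\mathcal M$. Lemma 1, applied to $\mathcal M'$, gives a DAG equivalent to $\mathcal G$ whose arcs follow a topological order of $\mathcal M'$. This DAG contains $X\to Y$, so $\mathcal M'$ does not contain $Y\to X$. For a reported pair, this excludes both directions. Its edge in $\mathcal M'$ is therefore $X\leftrightarrow Y$.

*Line 4 reports every confounded pair.* Let $\{X,Y\}$ be confounded, and take $\{U,V\}$ from Lemma 3. Choose $\mathcal G\in\mathbf L$ in which $U$ and $V$ are non-adjacent, and let $\mathcal G_\sigma$ be equivalent to it. Say that $U$ precedes $V$ in $\sigma$, and let $\mathbf W=\mathbf W_\sigma(V)$. Then $X\in\mathbf W$, since $\mathbf W$ is ancestral. Moreover, $U$ and $V$ are not linked in $\mathbf W$, so Lemma 3 gives $Y\notin\mathbf W$.

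Suppose that a DAG $\mathcal G'$ equivalent to $\mathcal G$ contains $Y\to X$. By (F2), the set $\mathbf W\setminus\{U,V\}$ separates $U$ and $V$ in $\mathcal G_\sigma$, hence in $\mathcal G'$. By (F1) applied to $\mathcal G'$, so does $\mathbf{An}_{\mathcal G'}(\mathbf W)\setminus\{U,V\}$, which contains $Y$. As $\mathcal G'$ is an I-map, $U$ and $V$ are separated in $\mathcal M$ by a set containing $Y$. This is impossible, because they are linked in $\mathbf{An}(\{U,V,Y\})$.

Hence $X\to Y$ is compelled in $\mathcal G$. By symmetry, $Y\to X$ is compelled in another DAG of $\mathbf L$.

*Line 5.* The sets read from the I-maps of $\mathbf L$ are separating sets in $\mathcal M$. The orientation rules of FCI need only the true skeleton and one separating set per non-adjacent pair, and they then return the PAG [22]. ∎

### A.4 Detection and search space

The reordering used for Proposition 1 may change families far from the spurious arc. For the earliest spurious arc, a local change is possible.

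**Lemma 4.** *If $\mathcal G_0$ is not a P-map, there are nodes $B,C$ and an I-map $\mathcal G'$ such that $\{B,C\}\in\mathcal S(\mathcal G_0)\setminus\mathcal S(\mathcal G')$ and every set of $\mathcal S(\mathcal G')\setminus\mathcal S(\mathcal G_0)$ is contained in $\mathbf{Pa}_{\mathcal G_0}(B)$.*

*Proof.* Let $\mathcal G_\sigma$ be equivalent to $\mathcal G_0$. By (F3), it has a spurious arc. Choose one, $C\to B$, with $B$ as early as possible in $\sigma$. Write
$$\mathbf W=\mathbf W_\sigma(B),\quad \Delta=\Delta_\sigma(B),\quad \mathbf F=\mathbf F_\sigma(B),\quad \mathbf A=\mathbf{An}(\{B,C\}).$$
Let $\mathbf R$ consist of the nodes of $\Delta\setminus\mathbf A$ and their descendants in $\mathbf W$. It is disjoint from $\mathbf A$. Let $\tau$ list $\mathbf W\setminus\mathbf R$, then $\mathbf R$, then the other nodes, keeping the order of $\sigma$ within each group. This is a topological order of $\mathcal M$. We take $\mathcal G'=\mathcal G_\tau$.

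*Step 1: $B$ and $C$ are non-adjacent in $\mathcal G_\tau$.* The node $C$ still precedes $B$, and $\Delta_\tau(B)\subseteq\Delta\setminus\mathbf R\subseteq\mathbf A$. If $C$ belonged to $\mathbf F_\tau(B)$, then $B$ and $C$ would be linked in $\mathbf A$, although they are separable.

*Step 2: if $U\in\mathbf W\setminus\mathbf R$ and $\mathbf F_\sigma(U)$ meets $\mathbf R$, then $U\in\Delta$.* We may assume that $U\ne B$. Let $V$ be the first node of $\mathbf F_\sigma(U)\cap\mathbf R$ in $\sigma$. By the choice of $B$, the arc $V\to U$ of $\mathcal G_\sigma$ is not spurious, so $U$ and $V$ are adjacent in $\mathcal M$. Their edge in $\mathcal M$ is not $U\to V$, as $V$ precedes $U$. It is not $V\to U$, as $U\notin\mathbf R$. So it is $V\leftrightarrow U$, and all the parents of $V$ in $\mathcal M$ lie in $\mathbf F_\sigma(U)$. By the choice of $V$, none of them lies in $\mathbf R$. By the definition of $\mathbf R$, this forces $V\in\Delta$, and hence $U\in\Delta$.

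*Step 3: every $T\notin\Delta$ has $\Delta_\tau(T)=\Delta_\sigma(T)$, and so keeps its family.* There are three cases.

- If $T\notin\mathbf W$, its predecessors are unchanged.
- If $T\in\mathbf W\setminus\mathbf R$, then $\mathbf W_\tau(T)=\mathbf W_\sigma(T)\setminus\mathbf R$. By Step 2, $\Delta_\sigma(T)$ avoids $\mathbf R$, so the district is unchanged.
- If $T\in\mathbf R$, then $\mathbf W_\tau(T)=\mathbf W_\sigma(T)\cup(\mathbf W\setminus\mathbf R)$. If the district grew, a bidirected edge would join $\Delta_\sigma(T)$ to some $U\in\mathbf W\setminus\mathbf R$ that follows $T$ in $\sigma$. Then $T\in\Delta_\sigma(U)$. Step 2 would give $U\in\Delta$, and so $T\in\Delta$, a contradiction.

*Step 4: the new sets.* For $T\in\Delta$, we have $\Delta_\tau(T)\subseteq\Delta$, so $\mathbf F_\tau(T)\subseteq\mathbf F$. Together with Step 3, this shows that any $\mathbf U\in\mathcal S(\mathcal G_\tau)\setminus\mathcal S(\mathcal G_0)$ is a subset of $\mathbf F$. Hence $\mathbf U\cup\{B\}\in\mathcal S(\mathcal G_\sigma)=\mathcal S(\mathcal G_0)$. If the top of this set in $\mathcal G_0$ were in $\mathbf U$, then $\mathbf U$ would belong to $\mathcal S(\mathcal G_0)$. So the top is $B$, it is not in $\mathbf U$, and $\mathbf U\subseteq\mathbf{Pa}_{\mathcal G_0}(B)$. ∎

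**Proof of Proposition 3.** Assume (i). By (F4), $\mathcal M$ is equivalent to a DAG. Apply Lemma 1 with this DAG in place of $\mathcal M$. Every $\mathcal G_\sigma$ is then this DAG itself, so all optimal DAGs, for all paddings, are equivalent to it. This gives (ii) and (iii).

If (ii) holds, then $\mathcal G_0$ is a MAG equivalent to $\mathcal M$ with no bidirected edge. This gives (i).

Finally, suppose that (ii) fails, and take $B,C,\mathcal G'$ from Lemma 4. In a rerun where $B$ is dominant, Eq. (2) with the padded domains gives
$$\dim(\mathcal G')-\dim(\mathcal G_0)\le\big(|\Omega_{\mathbf{Pa}_{\mathcal G_0}(B)}|-1\big)-(|\Omega_B|-1)(|\Omega_C|-1)<0.$$
No DAG equivalent to $\mathcal G_0$ is optimal in this rerun, so (iii) fails. ∎

**Proof of Proposition 4.** By Lemma 1, each family of an optimal DAG belongs to $\mathcal S(\mathcal G_\sigma)$ for some $\sigma$. By Lemma 2, it lies in a family of $\mathcal G_0$. Each of the $n$ families of $\mathcal G_0$ has at most $k+1$ nodes, so it contains at most $(k+1)2^k$ pairs (node, parent set). ∎

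### A.5 Lower bounds

Each MAG below has exactly the independences of some distribution over binary variables. This follows from [15], after replacing bidirected edges with latent variables. Two sets are separated if and only if all pairs of their elements are, so it suffices to describe separations between single nodes.

**Proof of Proposition 5.** Let $\mathbf X_O=\{A,B\}\cup\mathbf Y$ with $|\mathbf Y|=n-2$. Let $\mathcal M_0$ be the DAG with the arc $A\to B$ and the arcs $A\leftarrow Y\to B$ for all $Y\in\mathbf Y$. For each nonempty $\mathbf K\subsetneq\mathbf Y$, let $\mathcal M_{\mathbf K}$ have only the edges
$$A\leftarrow Y\to B\quad(Y\in\mathbf K),\qquad A\leftrightarrow Y\leftrightarrow B\quad(Y\in\mathbf Y\setminus\mathbf K).$$
In all these graphs, two nodes of $\mathbf Y$ are separated by $\mathbf Z$ if and only if $\mathbf Z$ avoids $A$ and $B$. The graph $\mathcal M_0$ has no other separation. The graph $\mathcal M_{\mathbf K}$ has exactly one more: $\mathbf K$ separates $A$ and $B$.

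There is no confounded pair in $\mathcal M_0$. In $\mathcal M_{\mathbf K}$, the pair $\{A,Y\}$ is confounded for each $Y\in\mathbf Y\setminus\mathbf K$, because both its arrowheads belong to unshielded colliders.

Answer all queries according to $\mathcal M_0$. The answer to a test query is also valid for $\mathcal M_{\mathbf K}$ unless $\mathbf Z=\mathbf K$. Now consider a learner query on $\mathbf W$. If $\mathbf W$ does not contain $\mathbf K\cup\{A,B\}$, the two marginals have the same independences, so the answer is valid for $\mathcal M_{\mathbf K}$. We show that it is also valid when $\mathbf W$ contains this set and $|\mathbf W\cap\mathbf Y|\ge|\mathbf K|+2$.

Over $\mathbf W$, the I-maps for $\mathcal M_0$ are exactly the I-maps for $\mathcal M_{\mathbf K}$ in which $A$ and $B$ are adjacent. So it suffices to show that an I-map $\mathcal G$ for $\mathcal M_{\mathbf K}$ in which they are non-adjacent is not optimal. By (F2), a topological order of $\mathcal G$ starts with the nodes of $\mathbf K\cup\{A,B\}$, and every later node has all its predecessors as parents. Hence the nonempty sets missing from $\mathcal S(\mathcal G)$ are subsets of $\mathbf K\cup\{A,B\}$ of size at least 2. Not all of these are missing, since $\{A,Y\}\in\mathcal S(\mathcal G)$ for $Y\in\mathbf K$.

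On the other hand, the subgraph of $\mathcal M_0$ induced by $\mathbf W$ is an I-map whose collection $\mathcal S$ misses all the subsets of $\mathbf W\cap\mathbf Y$ of size at least 2. These are strictly more numerous. All weights equal 1, so Eq. (2) shows that $\mathcal G$ is not optimal.

A learner query can therefore rule out $\mathcal M_{\mathbf K}$ only if $\mathbf K$ is $\mathbf W\cap\mathbf Y$ with at most one node removed. So every query rules out at most $n-1$ sets $\mathbf K$. A correct algorithm must rule out all $2^{n-2}-2$ of them. ∎

**Proof of Proposition 6.** Let $r=n-m$. Choose sets $\mathbf N_1,\dots,\mathbf N_r\subseteq\{1,\dots,m\}$ such that, for all distinct $i,j,h$, some $\mathbf N_l$ contains $i$ and $j$ but not $h$. Such sets exist, because independent uniformly random sets fail with probability at most $m^3(7/8)^r<1$.

Let $\mathcal M$ have nodes $X_1,\dots,X_m,T_1,\dots,T_r$. Its edges are $T_l\leftrightarrow X_i$ if $i\in\mathbf N_l$, and $T_l\to X_i$ otherwise. Each $X_i$ is childless, and is a collider on every path through it. The separations of $\mathcal M$ have the following properties.

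- $T_l$ and $T_{l'}$ are separated by $\mathbf Z$ if and only if $\mathbf Z$ contains no $X_h$.
- $X_i$ and $X_j$ are separated by $\{T_l:\{i,j\}\not\subseteq\mathbf N_l\}$.
- No set containing some $X_h$ separates $X_i$ and $X_j$. Indeed, there is a path $X_i\leftrightarrow T_l\leftrightarrow X_j$ with $T_l\to X_h$.

So $\mathcal M$ is a MAG, and no separating set contains any $X_h$.

Let $\mathcal M_{ij}$ be $\mathcal M$ with the edge $X_i\leftrightarrow X_j$ added. A path that uses this edge to join another pair of nodes has $X_i$ or $X_j$ as a collider. It is thus blocked by every separating set of $\mathcal M$. Hence $\mathcal M_{ij}$ is a MAG with the separations of $\mathcal M$, except those between $X_i$ and $X_j$.

The pair $\{X_i,X_j\}$ is confounded in $\mathcal M_{ij}$. Indeed, suppose that an equivalent MAG contains $X_j\to X_i$, and take $h\ne i,j$. By (F1), the other ancestors of $\{X_i,X_h\}$ in that MAG separate $X_i$ and $X_h$. They include $X_j$, which is impossible. The other direction is symmetric.

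Answer all queries according to $\mathcal M$. Each answer asserts a separation for at most one pair $\{X_i,X_j\}$:

- Suppose that a test with $X_i\in\mathbf U$ and $X_j\in\mathbf V$ is answered positively. By weak union, the other nodes of $\mathbf U\cup\mathbf V\cup\mathbf Z$ separate $X_i$ and $X_j$. So they include no $X_h$.
- Suppose that $X_i$ and $X_j$ are non-adjacent nodes of a returned DAG. By (F2), they are the first two of the nodes $X_h$ in any topological order of that DAG.

After fewer than $\binom m2$ queries, some pair $\{X_i,X_j\}$ has been separated by no answer. All the test answers are then valid for $\mathcal M_{ij}$. Each returned DAG is an I-map for $\mathcal M_{ij}$, and it remains optimal because every I-map for $\mathcal M_{ij}$ is one for $\mathcal M$. The algorithm therefore cannot distinguish $\mathcal M$ from $\mathcal M_{ij}$, although their confounded pairs differ. ∎
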